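# The exact escape law of mini-batch SGD from a quadratic minimum in the non-stationary regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponential order of the time that mini-batch stochastic gradient descent (SGD) needs to escape from the minimum of a least-squares loss with Gaussian data. The gradient noise is not approximated, and the learning rate need not vanish. Under a condition on the stable rank of the Hessian, the number of parameters is arbitrary, so escape may occur long before stationarity. The exponent solves an explicit scalar equation. For small learning rates it has a phase transition: the Arrhenius law is exact until the barrier reaches twice the running loss, fails beyond that point, and turns into a power law for deep barriers. The rest of the spectrum enters only through the trace of the modes that relax before the escape. In fixed dimension we also treat non-Gaussian inputs. Bounded inputs obey the Arrhenius law at every depth. Heavy Weibull tails give a stretched exponential law that depends on neither the depth nor the Hessian.

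**Keywords:** Stochastic gradient descent · Flat minima · Exit time · Large deviations

## 1 Introduction

A common explanation for the generalization of SGD is that it leaves sharp minima much sooner than flat ones. Making this quantitative requires a formula for the escape time, and the available formulas disagree. Gaussian noise with covariance proportional to the Hessian gives an Arrhenius law, exponential in the depth $\Delta L$ of the minimum (Xie et al., 2021; Ibayashi and Imaizumi, 2021). Gaussian noise whose covariance also grows with the loss gives a power law (Mori et al., 2022). Heavy-tailed noise gives yet another law (Nguyen et al., 2019). Each formula concerns a model of the noise, and the central limit theorem does not justify a model for exponentially rare events.

Ibayashi and Imaizumi (2021) point to two gaps. The first, which they leave open, is whether the Gaussian model predicts the exit time of the original algorithm. The second is that a model with many parameters has no time to reach a stationary distribution. Their analysis drops the stationarity assumption, but takes the small-noise limit with a fixed Hessian. In that limit the exit time still exceeds every relaxation time.

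We resolve both questions for least squares with Gaussian data. Let $B$ be the batch size, $\eta$ the learning rate, $\lambda_{\max}$ the sharpness and $L^*$ the loss at the minimum. Put $N=B/(\eta\lambda_{\max})$ and $\kappa=\eta\lambda_{\max}$. Our main result is

$$
\text{Theorem 1 (informal):}\qquad \text{exit time}\approx e^{Nu},\qquad u=F_\kappa\!\left(\frac{L^*+\Delta L}{\bar L(u)}-1\right),\qquad \bar L(u)=\frac{L^*}{1-\gamma(u)/2}.
$$

Here $\gamma(u)$ is $\eta/B$ times the trace of the part of the Hessian that relaxes within $e^{Nu}$ steps, and $\bar L(u)$ is the running loss at that time. The function $F_\kappa$ depends only on $\kappa$. For small learning rates,

$$
F_0(y)=y\quad(y\le1),\qquad F_0(y)\le\sqrt y\quad(y\ge1),\qquad F_0(y)\sim(0.8977\ldots)\ln y\quad(y\to\infty).
$$

The theorem has three consequences.

1. In fixed dimension and for small learning rates, the Gaussian model with constant covariance gives the correct exponent **if and only if $\Delta L\le L^*$**.
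2. The exponential law and a power law are the two ends of one formula. The diffusion with the exact state-dependent covariance is wrong at every depth, already in dimension one.
3. Non-stationarity changes the exponent at leading order. Escape can take exponentially long even when no stationary distribution with finite expected loss exists.

Section 2 formulates the problem and Section 3 defines the exponent. Section 4 gives the main results, and Section 5 evaluates them in examples. Sections 6 and 7 discuss earlier work. The appendices contain the remaining proofs.

## 2 Problem Formulation

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the order on symmetric matrices, and $\chi^2_B$ for a chi-squared variable with $B$ degrees of freedom.

### 2.1 Mini-batch SGD

An example consists of an input $x\in\mathbb R^d$ and a label $Y=\langle\theta^*,x\rangle+\sigma\xi$, where $\sigma>0$ and $\xi\sim\mathcal N(0,1)$ is independent of $x$. The matrix $H=\mathbb E[xx^\top]$ has eigenvalues $\lambda_{\max}=\lambda_1\ge\dots\ge\lambda_d>0$. The loss is

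$$
L(\theta)=\tfrac12\mathbb E(\langle\theta,x\rangle-Y)^2=L^*+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),\qquad L^*=\sigma^2/2.
$$

At each step SGD draws $B$ fresh independent examples:

$$
\theta_k=\theta_{k-1}-\frac\eta B\sum_{i=1}^B\big(\langle\theta_{k-1},x_{k,i}\rangle-Y_{k,i}\big)x_{k,i}.
$$

A single-example gradient at $\theta^*$ has covariance $\sigma^2H$. Thus the quadratic loss and the Hessian-aligned covariance usually assumed in escape analyses both arise here from the data.

### 2.2 Mean Exit Time

**Definition 1 (Exit time).** Let $D=\{\theta:L(\theta)<L^*+\Delta L\}$ and $\tau=\min\{k:\theta_k\notin D\}$. Unless stated otherwise, $\theta_0=\theta^*$.

We use the dimensionless quantities

$$
N=\frac{B}{\eta\lambda_{\max}},\quad \varepsilon=\frac1N,\quad \kappa=\eta\lambda_{\max}=\varepsilon B,\quad z=\frac{\Delta L}{L^*},\quad \ell=1+z,\quad h_i=\frac{\lambda_i}{\lambda_{\max}}.
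$$

In the lemmas and proofs we divide $x$ by $\sqrt{\lambda_{\max}}$ and work in the eigenbasis, so that $H=\operatorname{diag}(h_i)$. With $w=\sqrt{\lambda_{\max}}(\theta-\theta^*)/\sigma$,

$$
w_k=w_{k-1}-\varepsilon\sum_{i=1}^B\big(\langle w_{k-1},x_{k,i}\rangle-\xi_{k,i}\big)x_{k,i},\qquad v_k:=\frac{L(\theta_k)}{L^*}=1+w_k^\top Hw_k. \tag{1}
$$

The exit time is the first $k$ with $v_k\ge\ell$.

### 2.3 Setting and Assumptions

**Assumption 1 (Gaussian inputs).** $x\sim\mathcal N(0,H)$.

**Assumption 2 (Scaling).** We consider a sequence of problems in which $z>0$ is fixed and

$$
N\to\infty,\qquad \kappa\to\kappa_0\in[0,2),\qquad \sum_i h_i^2=o(N).
$$

Apart from this, $d,H,B$ and $\eta$ may vary freely. The last condition bounds the stable rank of $H$. It holds if $d=o(N)$, and it holds for every $d$ if $h_i=O(i^{-r})$ with $r>1/2$. It restricts neither the trace nor the condition number.

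## 3 Large Deviation Costs for Mini-batch SGD

Consider first $d=1$, and let $a=\varepsilon\sum_ix_i^2$ be the learning rate times the curvature of a batch. Given the inputs, $w_k$ is Gaussian with a variance $\varepsilon s$, and one batch changes $s$ to

$$
f_a(s)=(1-a)^2s+a.
$$

The mean of $a$ is $\kappa$, and $f_\kappa$ fixes $1/(2-\kappa)$. A larger value of $a$ has probability about $e^{-Nc_\kappa(a)}$, where

$$
c_\kappa(a)=\tfrac12\big(a-\kappa-\kappa\ln(a/\kappa)\big),\qquad c_0(a)=a/2.
$$

SGD can therefore escape by drawing a few unusually sharp batches, which inflate the variance, together with unusual labels. The next definition adds the two costs.

**Definition 2 (Barrier function).** For $\kappa\in[0,2)$ and $y\ge0$,

$$
F_\kappa(y)=\inf_{r\ge0,\ a_1,\dots,a_r>\kappa}\left\{\sum_{j=1}^rc_\kappa(a_j)+\frac{y}{2s_r}\right\},\qquad s_0=\frac1{2-\kappa},\quad s_j=f_{a_j}(s_{j-1}). \tag{2}
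$$

For a function $c$, write $\omega[c]=\inf_{a>2}c(a)/(2\ln(a-1))$.

**Proposition 1.** $F_\kappa$ is a concave increasing homeomorphism of $[0,\infty)$. Moreover:

1. $F_0(y)=y$ for $y\le1$, and $F_0(y)\le\sqrt y$ for $y\ge1$. In particular, $F_0$ has a kink at $1$.
2. $F_0(y)>\frac12\ln(1+2y)$ for all $y>0$.
3. If $\kappa>0$, then $F_\kappa(y)<(1-\kappa/2)y$ for all $y>0$. The ratio of the two sides tends to $1$ as $y\to0$.
4. $F_\kappa(y)\sim\omega[c_\kappa]\ln y$ as $y\to\infty$. Here $\omega[c_0]=q/4=0.8977\ldots$, where $q\ln q=q+1$.

The second ingredient records which modes have had time to relax.

**Definition 3 (Active trace and escape exponent).** For $u\ge0$, let

$$
\gamma(u)=\frac1N\sum_ih_i\min\{1,e^{Nu}h_i\}.
$$

Write $F=F_{\kappa_0}$ and $G=F^{-1}$. The escape exponent $u_N$ is the solution of

$$
1+G(u)=(1+z)\big(1-\gamma(u)/2\big). \tag{3}
$$

Both sides are continuous. The left side increases from $1$ to $\infty$, the right side is non-increasing, and $\gamma(0)\to0$. Hence for large $N$ there is exactly one solution, and $0<u_N\le F(z)$.

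## 4 Mean Exit Time Analysis

### 4.1 Reduction to a Scalar Recursion

Assumptions 1 and 2 are in force in this subsection. We begin with an exact replacement for the Gaussian model.

**Lemma 1 (Random step size).** The chain (1) has the same law as

$$
w_k=(I-a_kH)w_{k-1}+\sqrt{\varepsilon a_k}\,C(w_{k-1})^{1/2}\zeta_k,\qquad C(w)=(1+w^\top Hw)H-Hww^\top H,
$$

where the variables $a_k\sim\varepsilon\chi^2_B$ and $\zeta_k\sim\mathcal N(0,I)$ are all independent.

*Proof.* Fix $w$ and put $v=1+w^\top Hw$. The residuals $r_i=\langle w,x_i\rangle-\xi_i$ are independent $\mathcal N(0,v)$ variables. Gaussian regression gives $x_i=Hw\,r_i/v+x_i'$, where $x_i'\sim\mathcal N(0,C(w)/v)$ is independent of $r_i$. Set $a=\varepsilon\sum_ir_i^2/v$. Given the residuals, $\varepsilon\sum_ir_ix_i$ has law $\mathcal N(aHw,\varepsilon aC(w))$. ∎

Next we split the spectrum. Let

$$
\delta=\Big(\varepsilon\sum_ih_i^2\Big)^{1/3},\qquad T=\{i:h_i\ge\delta\},\qquad J=\{i:h_i<\delta\},\qquad n=\lceil N^4\rceil.
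$$

Then $N^{-1/3}\le\delta\to0$ and $p:=|T|\le\delta N$. We call $T$ the top and $J$ the bulk, and write $v_k=b_k+t_k$ with

$$
b_k=1+\sum_{i\in J}h_iw_{k,i}^2,\qquad t_k=\sum_{i\in T}h_iw_{k,i}^2.
$$

The bulk follows the level $1/(1-\gamma/2)$ for exponentially long times.

**Lemma 2 (Level of the bulk).** Fix $u>0$ and $b>1$.

1. Suppose $\liminf b(1-\gamma(u)/2)>1$ and $u'<u$. With probability tending to one, $b_k\le b$ for all $k\le\min\{\tau,e^{Nu'}\}$.
2. Suppose $\limsup b(1-\gamma(u)/2)<1$ and $u<u'<U$. With probability tending to one, uniformly over initial points in $D$, we have $b_k\ge b$ for all $e^{Nu'}\le k\le\min\{\tau,e^{NU}\}$.

For the top coordinates, the bulk acts as additional label noise. Denote their restriction by a superscript $T$, and put

$$
A_k=\varepsilon\sum_ix_{k,i}^T(x_{k,i}^T)^\top,\qquad \alpha_k=\|A_k\|.
$$

Given $\bar s_0>0$, define the *envelope* $\bar s_j=\max\{\bar s_{j-1},f_{\alpha_j}(\bar s_{j-1})\}$.

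**Lemma 3 (Variance envelope).** Fix $b\in[1,\ell)$ and $\rho\in(0,1)$, and put $y=\ell/b-1$. For large $N$ and every $k$,

$$
\mathbb P\Big(\tau=k,\ \max_{j\le k}b_j\le b\Big)\le N^3e^{-N^2}+\rho^{-p/2}\,\mathbb E\exp\Big(-\frac{(1-\rho)^2Ny}{2\bar s_n}\Big).
$$

This bound covers all escape directions at once. The next lemma evaluates it and shows that the sharpest direction attains it.

**Lemma 4 (Escape rate at a given bulk level).** Fix $b\in[1,\ell)$ and $\rho>0$, and put $y=\ell/b-1$. For large $N$:

1. For every $k$, $\ \mathbb P(\tau=k,\ \max_{j\le k}b_j\le b)\le e^{-N(F(y)-\rho)}$.
2. From every initial point in $D$, $\ \mathbb P(\tau\le2n\text{ or }\min_{j\le2n}b_j<b)\ge e^{-N(F(y)+\rho)}$.

### 4.2 Main Results

**Theorem 1 (Exit time of mini-batch SGD).** Under Assumptions 1 and 2,

$$
\frac1N\ln\mathbb E[\tau]-u_N\to0,\qquad\text{and}\qquad\frac1N\ln\tau-u_N\to0\ \text{ in probability}.
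$$

*Proof.* By passing to subsequences, we may assume $u_N\to u^*\in[0,F(z)]$.

*Lower bound.* There is nothing to prove if $u^*=0$. Otherwise take $0<u'<u<u^*$ and set $b=\ell/(1+G(u))$. Then $1<b<\ell$ and $F(\ell/b-1)=u$. By (3) and the monotonicity of $\gamma$,

$$
\liminf b\big(1-\gamma(u)/2\big)\ge\frac{1+G(u^*)}{1+G(u)}>1.
$$

Lemmas 2(1) and 4(1), with $\rho<u-u'$, give

$$
\mathbb P(\tau\le e^{Nu'})\le o(1)+e^{Nu'}e^{-N(u-\rho)}\to0.
$$

*Upper bound.* Take $u^*<u<u'<U$ and set $b=\max\{1,\ell/(1+G(u))\}$, so that $F(\ell/b-1)\le u$. If $b>1$, then (3) gives $\limsup b(1-\gamma(u)/2)<1$, and Lemma 2(2) applies. If $b=1$, its conclusion holds trivially.

The interval $[e^{Nu'},e^{NU}]$ contains $m=e^{NU-o(N)}$ consecutive windows of length $2n$. By Lemma 4(2), each window that starts in $D$ produces an exit or a value $b_j<b$ with conditional probability at least $e^{-Nu'}$. Therefore

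$$
\mathbb P(\tau>e^{NU})\le o(1)+(1-e^{-Nu'})^m\to0,
$$

uniformly over initial points in $D$. The Markov property then yields $\mathbb E[\tau]\le2\lceil e^{NU}\rceil$ for large $N$.

Letting $u'\uparrow u^*$ in the lower bound and $U\downarrow u^*$ in the upper bound proves both statements. ∎

The envelope argument also applies to non-Gaussian inputs. In the next theorem, $x$ is in its original units.

**Theorem 2 (Other input distributions).** Fix $d$, $B$, $z$ and the law of $x$, and let $\eta\to0$.

1. If $\mathbb E\exp\big(z\|x\|^2/(2\lambda_{\max})\big)<\infty$, then
$$
\ln\mathbb E[\tau]\sim\frac{B}{\eta\lambda_{\max}}\frac{\Delta L}{L^*}.
$$
2. If $-\ln\mathbb P(\|x\|^2>t)\sim(t/\Lambda)^\beta$ as $t\to\infty$, with $\Lambda>0$ and $0<\beta<1$, then
$$
\ln\mathbb E[\tau]\sim(1-\beta)\left(\min_{a>2}\frac{a^\beta}{2\ln(a-1)}\right)\Big(\frac{B}{\eta\Lambda}\Big)^\beta\ln\frac1\eta.
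$$

In both cases $\ln\tau$ has the same asymptotics in probability.

Part 1 holds at every depth for bounded inputs. For Gaussian inputs its hypothesis is exactly $z<1$, so by Theorem 1 the constant in that hypothesis cannot be improved.

## 5 Worked Examples

**Moderate dimension.** If $\eta\operatorname{tr}H/B\to0$, then $\gamma\to0$ uniformly, and

$$
\ln\mathbb E[\tau]\sim\frac{B}{\eta\lambda_{\max}}\,F_{\kappa_0}\!\Big(\frac{\Delta L}{L^*}\Big). \tag{4}
$$

**Escape without stationarity.** Let $h_i=1/i$, $d\ge e^{3N}$ and $\kappa_0=0$. Then $\gamma(u)=u+o(1)$ uniformly on $[0,3]$. Solving (3) gives

$$
\ln\mathbb E[\tau]\sim\frac{B}{\eta\lambda_{\max}}\cdot\frac{2\Delta L}{3L^*+\Delta L}\qquad\text{for }\Delta L\le3L^*.
$$

At every depth the limiting exponent is below $2$, so SGD exits after far fewer steps than there are parameters.

No stationary distribution with finite expected loss exists here. Averaging identity (8) below under such a distribution would give $\mathbb Ew_i^2\ge\varepsilon\mathbb Ev/2$. Hence $\mathbb Ev\ge1+\frac\varepsilon2\sum_ih_i\,\mathbb Ev\ge1+\frac32\mathbb Ev$, which is impossible.

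**A flatter minimum can be left sooner.** Fix $B$ and $\lambda$, take $z=1$, and let $m=B/(\eta\lambda)\to\infty$ through integers. Compare two Hessians.

- The first has eigenvalue $\lambda$ once and $\lambda/m$ with multiplicity $m^2$. Then $\gamma(u)\to1$ for $u>0$, so $\ln\mathbb E[\tau]=o(m)$.
- The second has eigenvalue $2\lambda$ once and $\lambda e^{-2m}$ with multiplicity $\lceil2me^{2m}\rceil$. Then $N=m/2$ and $\gamma(1)\to0$, so $\ln\mathbb E[\tau]\sim m/2$.

The first minimum has the smaller top eigenvalue, trace and Frobenius norm. Nevertheless, SGD leaves it exponentially sooner.

## 6 Comparison with Existing Escape Analyses

| Study | Dynamics | Regime | Logarithm of exit time |
|---|---|---|---|
| Xie et al. (2021) | Diffusion | Quasi-stationary | Linear in $\Delta L$ |
| Ibayashi and Imaizumi (2021) | Gaussian noise | Fixed $H$, $\eta\to0$ | Linear in $\Delta L$, up to an error term |
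| Mori et al. (2022) | Diffusion | Quasi-stationary | $N\ln(1+z)$ |
| Azizian et al. (2025) | SGD, sub-Gaussian noise | Fixed loss, $\eta\to0$ | Variational problem over paths |
| Rhee et al. (2025) | SGD | Fixed $H,\eta,B$, radius $R\to\infty$ | Tail index times $\ln R$ |
| Theorem 1 | SGD | Assumption 2 | $Nu_N$ |

**The Gaussian model.** In fixed dimension, Gaussian noise with constant covariance $\sigma^2H$ gives the term $r=0$ of (2), namely $(1-\kappa_0/2)z$. See Jung (2013) for exit times of Gaussian autoregressions and Liu et al. (2021) for finite learning rates. By (4) and Proposition 1, this is the exponent of SGD exactly when $\kappa_0=0$ and $z\le1$. In particular, sending $B\to\infty$ at a fixed learning rate does not validate the model.

**State-dependent diffusions.** For $d=1$, the gradient in (1) has variance $1+2w^2$. The diffusion with this variance has exponent $\int_0^{\sqrt z}2w/(1+2w^2)\,dw=\frac12\ln(1+2z)$, which is too small for every $z>0$. The exponent $\ln(1+z)$ of Mori et al. is too small for $z\le1$. For deep barriers it has the right form, with constant $1$ in place of $0.8977\ldots$.

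**Effect of sharpness.** Ibayashi and Imaizumi state an exponent proportional to $\eta^{-1}\lambda_{\max}^{-1/2}$, whereas (4) gives $(\eta\lambda_{\max})^{-1}$. Their action is weighted by the inverse square root of the noise covariance. The action of Freidlin and Wentzell (2012) uses the inverse covariance, which accounts for the difference. For the original algorithm, (1) shows that $\eta$ and $\lambda_{\max}$ can enter only through their product.

**Heavy-tailed noise.** The same paper lists the role of sharpness under heavy tails as open. Theorem 2(2) answers this for Weibull inputs. The Hessian drops out, and its role passes to the tail scale $\Lambda$ of the single-example curvature $\|x\|^2$. The bound is attained by a cascade of order $\ln(1/\eta)$ unstable batches. The analyses of Nguyen et al. (2019) and Wang and Rhee (2026) instead concern polynomial tails and a bounded number of jumps.

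## 7 Related Work

**Large deviations of SGD.** Azizian et al. (2024, 2025) treat the discrete algorithm on general non-convex landscapes, which we do not. They fix the dimension and require sub-Gaussian gradient noise. Regression with Gaussian data has gradient noise with exponential tails, and these tails cause the kink of $F_0$. Gess and Heydecker (2026) study escape through polynomially rare spikes in a shallow network with noiseless labels.

**Multiplicative noise.** Amplification by rare expanding steps is the mechanism behind the power-law tails of Kesten (1973). It was brought to SGD by Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021), and to exit times by Rhee et al. (2025). Those results describe infinite depth. Formula (2) gives the cost at each finite depth and locates the point where amplification starts to matter. The Gaussian conditioning in Lemma 1 is standard, and Gürbüzbalaban et al. use a related decomposition.

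**High-dimensional SGD.** The description of the loss by a Volterra equation is due to Paquette et al. (2021); see Collins-Woodfin and Paquette (2024) for fresh samples. Lemma 2 follows this idea, with estimates that remain valid for exponentially long times and through rare excursions of the top coordinates.

## 8 Conclusion

We obtained the exact escape exponent of mini-batch SGD for Gaussian least squares, including cases where escape precedes stationarity. The top eigenvalue sets the scale of the exponent. The active trace raises the running loss, and rare sharp batches reduce the cost of deep barriers.

The results concern linear models, fresh samples and Gaussian label noise, and they do not give prefactors. Hessians whose stable rank is comparable to $N$ remain open, because their bulk can itself deviate on the scale of the escape.

## References

- W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.
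- W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos (2025). The global convergence time of stochastic gradient descent in non-convex landscapes. arXiv:2503.16398.
- E. Collins-Woodfin, E. Paquette (2024). High-dimensional limit of one-pass SGD on least squares. *Electron. Commun. Probab.*
- M. Freidlin, A. Wentzell (2012). *Random Perturbations of Dynamical Systems*, 3rd ed. Springer.
- B. Gess, D. Heydecker (2026). Large spikes in stochastic gradient descent: a large-deviations view. arXiv:2603.10079.
- M. Gürbüzbalaban, U. Şimşekli, L. Zhu (2021). The heavy-tail phenomenon in SGD. *ICML*.
- L. Hodgkinson, M. Mahoney (2021). Multiplicative noise and heavy tails in stochastic optimization. arXiv:2006.06293.
- H. Ibayashi, M. Imaizumi (2021). Exponential escape efficiency of SGD from sharp minima in non-stationary regime. arXiv:2111.04004.
- B. Jung (2013). Exit times for multivariate autoregressive processes. *Stochastic Process. Appl.* 123.
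- H. Kesten (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131.
- K. Liu, L. Ziyin, M. Ueda (2021). Noise and fluctuation of finite learning rate stochastic gradient descent. arXiv:2012.03636.
- T. Mori, L. Ziyin, K. Liu, M. Ueda (2022). Power-law escape rate of SGD. arXiv:2105.09557.
- T. H. Nguyen, U. Şimşekli, M. Gürbüzbalaban, G. Richard (2019). First exit time analysis of stochastic gradient descent under heavy-tailed gradient noise. arXiv:1906.09069.
- C. Paquette, K. Lee, F. Pedregosa, E. Paquette (2021). SGD in the large: average-case analysis, asymptotics, and stepsize criticality. *COLT*.
- C.-H. Rhee, J. Ryu, I. Seo (2025). Exit time analysis for Kesten's stochastic recurrence equations. arXiv:2503.05219.
- X. Wang, C.-H. Rhee (2026). First-exit time analysis for truncated heavy-tailed dynamical systems. arXiv:2602.07968.
- Z. Xie, I. Sato, M. Sugiyama (2021). A diffusion theory for deep learning dynamics: stochastic gradient descent exponentially favors flat minima. arXiv:2002.03495.

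## A Proof of Proposition 1

We first record three facts about $f_a$ for $a\ge0$. Since $f_a(s)-s=a(1-(2-a)s)$,

$$
f_a(s)\le s\qquad\text{if }a\le\bar a<2\text{ and }s\ge1/(2-\bar a). \tag{5}
$$

The identities $f_a(s)-\frac12=(1-a)^2(s-\frac12)+\frac{a^2}2$ and $s-(1-as)f_a(s)=a\big(2s-1+(1-a)^2s^2\big)$ give

$$
f_a(s)\ge\tfrac12\quad\text{and}\quad\frac1{f_a(s)}\ge\frac1s-a\qquad\text{if }s\ge\tfrac12. \tag{6}
$$

Finally, let $\bar a\in(1,2)$, and let $c$ be continuous and positive on $[\bar a,\infty)$ with $c(a)/\ln a\to\infty$. Then $\omega[c]$ is positive and attained. For each $\omega'\in(0,\omega[c])$ there is $\bar s_0$ such that

$$
\omega'\ln\max\{1,f_a(s)/s\}\le c(a)\mathbf 1\{a>\bar a\}\qquad(a\ge0,\ s\ge\bar s_0). \tag{7}
$$

For $a\le\bar a$ this is (5). For large $a$ it follows from $f_a(s)/s\le a^2$ when $s\ge1$. On the remaining compact interval, $\omega'\ln\max\{1,(a-1)^2\}<c(a)$, and $f_a(s)/s\to(a-1)^2$ uniformly as $s\to\infty$.

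*Part 1.* By (6), $\sum_ja_j+1/s_r\ge2$. For $y\le1$, the expression in (2) is therefore at least $y$, and $r=0$ attains this value. For $y\ge1$, one step with $a=\sqrt y$ gives $\sqrt y/2+y/(1+y)\le\sqrt y$.

*Part 2.* Only $y>1$ needs proof. For $s\ge1/2$ we have $f_a(s)/s\le1+a^2\le e^a$. Hence

$$
F_0(y)\ge\inf_{s>0}\Big\{\tfrac12\ln(2s)+\frac y{2s}\Big\}=\tfrac12\ln(2ey)>\tfrac12\ln(1+2y).
$$

*Part 3.* At $a=\kappa$, both $c_\kappa$ and its derivative vanish, while $f_a(s_0)=s_0$ and $\partial_af_a(s_0)=\kappa/(2-\kappa)>0$. One step slightly above $\kappa$ therefore improves on $r=0$.

For small $\rho>0$, either some $a_j$ exceeds $\kappa+\rho$, or $s_r\le1/(2-\kappa-\rho)$ by (5) and monotonicity in $s$. Thus $F_\kappa(y)\ge\min\{c_\kappa(\kappa+\rho),(2-\kappa-\rho)y/2\}$, which gives the limit at zero.

*Part 4.* Repeating one value $a>2$ for $r=\lceil\ln y/(2\ln(a-1))\rceil$ steps gives $s_r\ge s_0y$. This proves the upper bound.

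For the lower bound, apply (7) to $c_\kappa$ with $\bar a>\kappa$ and $\bar s_0\ge s_0$. The envelope of $(a_j)$ dominates $s_r$, so

$$
F_\kappa(y)\ge\inf_{s>0}\Big\{\omega'\ln(s/\bar s_0)+\frac y{2s}\Big\}=\omega'\ln y-O(1).
$$

Differentiating $a/(4\ln(a-1))$ gives the value of $\omega[c_0]$.

As an infimum of increasing affine functions, $F_\kappa$ is concave and non-decreasing. It satisfies $0\le F_\kappa(y)\le y$ and is unbounded. It is therefore continuous and strictly increasing. ∎

## B Proof of Lemma 2

Use the representation of Lemma 1. Fix $\bar a\in(\kappa_0,2)$, and in part 1 put $U=u$. The constants $M,M_1,M_2,\dots$ do not depend on $N$. For an integer interval $W$, write $a(W)=\sum_{j\in W}a_j$.

**Step 1: the step sizes.** Chernoff's bound gives $\mathbb P(a_j\ge a)\le e^{-Nc_\kappa(a)}$ for $a>\kappa$, and $\mathbb P(\chi_m^2\le m/2)\le e^{-m/16}$. By a union bound, there is $M$ such that, with probability tending to one, every interval $W$ of $n$ indices starting in $[1,e^{NU}]$ satisfies

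$$
\max_{j\in W}a_j\le M,\qquad\#\{j\in W:a_j>\bar a\}\le M,\qquad a(W)\ge N^2.
$$

We condition on such a sequence $(a_j)$, and all estimates below are uniform in it. An arbitrary interval $W\subset[1,e^{NU}]$ then contains at most $M(1+\delta a(W))$ steps above $\bar a$.

**Step 2: a martingale estimate.** We have

$$
\mathbb E[w_{j,i}^2\mid\text{past}]=m_{j,i}w_{j-1,i}^2+\varepsilon a_jh_iv_{j-1},\qquad 1-m_{j,i}=a_jh_i(2-a_jh_i+\varepsilon h_i). \tag{8}
$$

For a deterministic diagonal matrix $S\succeq0$, let

$$
Z_j(S)=\mathbf 1\{j\le\tau\}\big(w_j^\top Sw_j-\mathbb E[w_j^\top Sw_j\mid\text{past}]\big).
$$

Given the past, this has the form $\langle g,\zeta_j\rangle+\zeta_j^\top Q\zeta_j-\operatorname{tr}Q$. On $\{j\le\tau\}$ we have $v_{j-1}<\ell$ and $C(w_{j-1})\preceq\ell H$, so

$$
\|g\|^2\le4\varepsilon a_j\ell^2(1+M)^2\|S\|^2,\qquad\operatorname{tr}Q^2\le\varepsilon a_jM\ell^2\delta^3\|S\|^2,\qquad\|Q\|\le\varepsilon M\ell\|S\|.
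$$

Diagonalizing $Q$ shows that the logarithmic moment generating function at $t$ is at most $t^2(\|g\|^2+2\operatorname{tr}Q^2)$ when $|t|\|Q\|\le1/4$. Consequently,

$$
\ln\mathbb E[e^{sNZ_j(S)}\mid\text{past}]\le M_1s^2Na_j\|S\|^2\qquad\text{if }|s|\|S\|\le1/M_1. \tag{9}
$$

**Step 3: a Volterra equation for the bulk.** For $i\in J$ we have $1-m_{j,i}=(2+O(\delta))a_jh_i$, so $0<m_{j,i}\le e^{-a_jh_i}$ for large $N$. Define

$$
\Pi_i(j,k)=\prod_{l=j+1}^km_{l,i},\qquad S_{j,k}=\operatorname{diag}\big(h_i\Pi_i(j,k)\mathbf 1_{i\in J}\big),\qquad K_{j,k}=\varepsilon a_j\sum_{i\in J}h_i^2\Pi_i(j,k).
$$

Telescoping $w_j^\top S_{j,k}w_j$ with (8) gives, for $k\le\tau$,

$$
b_k=1+w_0^\top S_{0,k}w_0+\sum_{j=1}^kK_{j,k}(b_{j-1}+t_{j-1})+\sum_{j=1}^kZ_j(S_{j,k}). \tag{10}
$$

Since $\|S_{j,k}\|\le\min\{\delta,1/a((j,k])\}$, comparison with an integral gives $\sum_ja_j\|S_{j,k}\|^2\le M\delta^2+2\delta$. Apply (9) with $s=\pm\delta^{-1/2}$. The last sum in (10) exceeds $\delta^{1/4}$ in absolute value with probability at most $2e^{-N(\delta^{-1/4}-M_2)}$. Thus, with probability tending to one, it is $o(1)$ for all $k\le e^{NU}$ simultaneously.

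A second telescoping gives

$$
\sum_{j=k'+1}^kK_{j,k}=(1+O(\delta))\frac\varepsilon2\sum_{i\in J}h_i\big(1-\Pi_i(k',k)\big). \tag{11}
$$

**Step 4: the top contributes little to (10).** Let $S$ be the projection onto the top coordinates. By (8) and $\varepsilon p\le\delta$, for $j\le\tau$,

$$
\|w_j^T\|^2-\|w_{j-1}^T\|^2\le-(2-\bar a)a_jt_{j-1}+M^2\ell\,\mathbf 1\{a_j>\bar a\}+\ell\delta a_j+Z_j(S).
$$

By (9) with $s=\delta$,

$$
\mathbb P\Big(\sum_{j\in W}Z_j(S)>M_1\delta a(W)+(2U+1)/\delta\Big)\le e^{-(2U+1)N}.
$$

There are at most $e^{2NU}$ intervals, and $\|w_j^T\|^2\le\ell/\delta$ for $j<\tau$. Summing over $W$ shows that, with probability tending to one,

$$
\sum_{j\in W}a_jt_{j-1}\le M_3\big(\delta^{-1}+\delta a(W)\big)\qquad\text{for all intervals }W\subset[1,\min\{\tau,e^{NU}\}].
$$

The ratio $K_{j,k}/a_j$ is non-decreasing in $j$ and at most $\delta^3$. It is therefore a non-negative combination of indicators of intervals ending at $k$, with total weight at most $\delta^3$. Hence

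$$
\sum_{j=1}^kK_{j,k}t_{j-1}\le M_3\Big(\delta^2+\delta\sum_{j=1}^kK_{j,k}\Big). \tag{12}
$$

**Step 5: part 1.** Here $w_0=0$, and $\gamma(u)<2$ for large $N$. For $k\le e^{Nu'}$,

$$
1-\Pi_i(0,k)\le\min\{1,3Mkh_i\}\le\min\{1,e^{Nu}h_i\}.
$$

Suppose that $k\le\min\{\tau,e^{Nu'}\}$ and $b_j\le b$ for all $j<k$. Then (10)–(12) give $b_k\le1+b\gamma(u)/2+o(1)\le b$. Induction proves the claim.

**Step 6: part 2.** Choose $c\in(0,1/2)$ such that $\gamma(u)/2\ge\gamma_0:=1-(1-2c)/b$ for large $N$. Let $n'=\lceil e^{N(u+u')/2}\rceil$. By Step 1, an interval of $n'$ indices has $a(W)\ge Ne^{Nu}$. Therefore

$$
1-\Pi_i(k-n',k)\ge(1-e^{-N})\min\{1,e^{Nu}h_i\}.
$$

The top contributes at most $\delta$ to $\gamma(u)$. So the sum (11), with $k'=k-n'$, is at least $\gamma_0-o(1)$.

Suppose that $b_j\ge b'$ for $k-n'\le j<k$, where $b'\in[1,b]$. Dropping non-negative terms in (10) gives $b_k\ge1+b'\gamma_0-o(1)\ge b'+c$. Starting from $b_j\ge1$, we obtain $b_k\ge b$ for $\lceil b/c\rceil n'\le k\le\min\{\tau,e^{NU}\}$. For large $N$, $\lceil b/c\rceil n'\le e^{Nu'}$. ∎

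## C Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** The top coordinates satisfy

$$
w_j^T=(I-A_j)w_{j-1}^T+\varepsilon\sum_ix_{j,i}^Te_{j,i},\qquad e_{j,i}=\xi_{j,i}-\langle x_{j,i}^J,w_{j-1}^J\rangle.
$$

Given the past and all top inputs, including future ones, the variables $e_{j,1},\dots,e_{j,B}$ are independent $\mathcal N(0,b_{j-1})$.

Let $H_T$ be the top block of $H$. Gaussian fourth moments and $\kappa\delta\ge N^{-4/3}$ give, for large $N$,

$$
\mathbb E(I-A_j)^2=I-\kappa H_T\big((2-\varepsilon\operatorname{tr}H_T)I-(\kappa+\varepsilon)H_T\big)\preceq(1-N^{-2})I.
$$

A product $P$ of $n$ consecutive matrices $I-A_j$ thus has $\mathbb E\operatorname{tr}(P^\top P)\le pe^{-N^2}$, and

$$
\mathbb P(\|P\|>1/N)\le N^3e^{-N^2}. \tag{13}
$$

Unroll the recursion from $k_0=\max\{0,k-n\}$ to write $w_k^T=Pw_{k_0}^T+X$. The first term vanishes if $k\le n$. Otherwise, on $\{\tau=k\}$ and outside the event in (13), its norm is at most $N^{-1}\sqrt{\ell/\delta}=o(1)$. On the event of the lemma, $\|w_k^T\|^2\ge t_k\ge\ell-b=by$. Hence, outside the event in (13), $\|X\|^2\ge(1-\rho)by$.

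Replace $e_{j,i}$ in $X$ by $e_{j,i}\mathbf 1\{b_{j-1}\le b\}$, which changes nothing on that event. Given the top inputs, successive conditioning yields $\mathbb Ee^{\langle g,X\rangle}\le\exp(b\varepsilon g^\top\Sigma_kg/2)$ for every $g$, where

$$
\Sigma_{k_0}=0,\qquad\Sigma_j=(I-A_j)\Sigma_{j-1}(I-A_j)+A_j. \tag{14}
$$

If $\Sigma_{j-1}\preceq sI$, then $\Sigma_j\preceq s(I-A_j)^2+A_j$. The eigenvalues of this matrix are $f_a(s)$ with $0\le a\le\alpha_j$. By convexity in $a$, they are at most $\max\{s,f_{\alpha_j}(s)\}$. Therefore $\Sigma_k\preceq\bar sI$, where $\bar s$ is the envelope of the $n$ batches following $k_0$. It has the law of $\bar s_n$.

Integrating over $g\sim\mathcal N\big(0,\frac{1-\rho}{b\varepsilon\bar s}I\big)$ gives, conditionally on the top inputs,

$$
\mathbb E\exp\Big(\frac{(1-\rho)\|X\|^2}{2b\varepsilon\bar s}\Big)\le\rho^{-p/2}.
$$

Markov's inequality completes the proof. ∎

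**Proof of Lemma 4(1).** Write $c=c_{\kappa_0}$ and $s_0=1/(2-\kappa_0)$. For a unit vector $e$, the variable $e^\top A_je$ is stochastically dominated by $\varepsilon\chi_B^2$. For fixed $\nu\in(0,1/2)$, the sphere has a $\nu$-net of size at most $(3/\nu)^p=e^{o(N)}$, and $(1-2\nu)\alpha_j\le\max_ee^\top A_je$ over this net. Chernoff's bound, followed by $\nu\to0$, gives

$$
\mathbb P(\alpha_j\ge a)\le e^{-Nc(a)+o(N)}\qquad\text{for each }a>\kappa_0. \tag{15}
$$

Fix a small $\rho'>0$, and put $\bar s_0=1/(2-\kappa_0-\rho')$ and $y'=(1-\rho')^2y$. Call a batch *large* if $\alpha_j>\kappa_0+\rho'$. By (5), only large batches change the envelope. By (15), there is $M$ such that, except with probability $e^{-N(F(y)+1)}$, at most $M$ of the $n$ batches are large and none has $\alpha_j>M$.

There are $e^{o(N)}$ choices for the positions of the large batches. Partition the range $[\kappa_0+\rho',M]^r$ of their values, for $r\le M$, into finitely many small cubes. Bound the probability of each cube using independence and (15). The envelope is uniformly continuous on this range and at least $\bar s_0$, so refining the partition gives

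$$
\limsup\frac1N\ln\mathbb Ee^{-Ny'/(2\bar s_n)}\le-\inf_{r,\ a_j>\kappa_0}\Big\{\sum_{j=1}^rc(a_j)+\frac{y'}{2\bar s(a_1,\dots,a_r)}\Big\}.
$$

Delete the steps that leave the envelope unchanged. This lowers the cost and turns the envelope into the recursion of (2), started at $\bar s_0$. That recursion is affine with non-negative coefficients, so its output is at most $\bar s_0/s_0$ times its output from $s_0$. The infimum is therefore at least $F(y's_0/\bar s_0)$.

Apply Lemma 3 with parameter $\rho'$, use $p=o(N)$, and let $\rho'\to0$. ∎

**Proof of Lemma 4(2).** Use Lemma 1. Choose $a_1^*,\dots,a_r^*>\kappa_0$ whose value in (2) is at most $F(y)+\rho/2$, and call their terminal variance $s^*$. Let $\hat s_0=0$ and $\hat s_j=f_{a_j}(\hat s_{j-1})$.

*The step sizes.* By Chernoff's bounds, $\max_{j\le n}|a_j-\kappa_0|\to0$ and $\sum_{j\le n}a_j\to\infty$ in probability. We have

$$
\hat s_n=\sum_{j=1}^n\frac1{2-a_j}\Big[\big(1-(1-a_j)^2\big)\prod_{l=j+1}^n(1-a_l)^2\Big].
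$$

The bracketed weights are non-negative with probability tending to one, and they sum to $1-\prod_j(1-a_j)^2\to1$. Hence $\hat s_n\to s_0$ in probability.

The density of $a_j$ is

$$
a^{-1}e^{-Nc_\kappa(a)}\,\frac{(B/2)^{B/2}e^{-B/2}}{\Gamma(B/2)},
$$

and the last factor is bounded below for $B\ge1$. Require $a_{n+j}$ to be close to $a_j^*$ for $j\le r$, and put $s=\hat s_{n+r}$. For each $\rho'>0$ we obtain

$$
\mathbb P(|s-s^*|<\rho')\ge\exp\Big(-N\sum_jc(a_j^*)-o(N)\Big). \tag{16}
$$

*The Gaussian variables.* Take $\rho'<s^*/2$ and condition on step sizes in this event. The first coordinate satisfies

$$
w_{j,1}=(1-a_j)w_{j-1,1}+\sqrt{\varepsilon a_jV_{j-1}}\,\zeta_j',\qquad V_j=v_j-w_{j,1}^2\in[b_j,v_j],
$$

where $\zeta_j'$ is standard normal given the past. Let $\tilde V_j$ be $V_j$ clipped to $[b,\ell]$, and define

$$
X=\mu+\sum_{j=1}^{n+r}g_j\sqrt{\varepsilon\tilde V_{j-1}}\,\zeta_j',\qquad\mu=w_{0,1}\prod_{l=1}^{n+r}(1-a_l),\qquad g_j=\sqrt{a_j}\prod_{l=j+1}^{n+r}(1-a_l).
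$$

Note that $\sum_jg_j^2=s$. If the event of the lemma fails, then no clipping occurs and $X^2=w_{n+r,1}^2<\ell-b$. It suffices to bound the probability of $E=\{X^2\ge by\}$ from below.

Choose $m$ with $m^2=(1+\rho')by$ and $m\mu\ge0$. Tilt the law to a measure $\mathbb Q$ under which $\zeta_j'$ has conditional mean $mg_j/\big(s(\varepsilon\tilde V_{j-1})^{1/2}\big)$ and conditional variance one. Under $\mathbb Q$, the variable $X$ has mean $\mu+m$ and variance at most $\varepsilon\ell s$. Thus $\mathbb Q(E)\to1$ uniformly. Moreover,

$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\frac{m^2}{2\varepsilon bs}=\frac{N(1+\rho')y}{2s}.
$$

The entropy inequality $\mathbb Q(E)\ln(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\ln2$ shows that the conditional probability of $E$ is at least $\exp(-N(1+\rho')y/(2s)-o(N))$. Multiply by (16) and take $\rho'$ small. ∎

## D Proof of Theorem 2

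Use the normalization (1), with $T=\{1,\dots,d\}$ and $b_k\equiv1$. Both hypotheses imply finite fourth moments, so

$$
\mathbb E(I-A_j)^2=I-2\kappa H+O(\varepsilon^2)\preceq(1-N^{-2})I.
$$

Also $e_{j,i}=\xi_{j,i}$, and $\|w_j\|^2\le\ell/h_d$ before the exit. The proofs of (13) and Lemma 3 therefore apply with $b=1$. Summing the bound of Lemma 3 over $k$ will give the lower bounds on $\tau$.

For the upper bounds, note that given the inputs, $w_j$ is Gaussian with covariance $\varepsilon\Sigma_j$, where $\Sigma_j$ follows (14) from $\Sigma_0=0$. We have

$$
\Sigma_j-\tfrac12I=(I-A_j)\big(\Sigma_{j-1}-\tfrac12I\big)(I-A_j)+\tfrac12A_j^2.
$$

Hence, by (13), with probability tending to one,

$$
\Sigma_n\succeq\tfrac12(I-PP^\top)\succeq\tfrac12(1-N^{-2})I. \tag{17}
$$

If exit within $m$ steps has probability at least $\pi$ from every point of $D$, then $\mathbb E[\tau]\le m/\pi$. Markov's inequality gives the corresponding bound in probability.

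**Part 1.** By (17) and the Gaussian tail, $\mathbb P(w_{n,1}^2\ge z)\ge e^{-Nz-o(N)}$ from every initial point. This proves the upper bound.

For the lower bound, take $\bar s_0=1/(2-\rho)$ and $y=(1-\rho)^2z$. By (5) and (6),

$$
1/\bar s_n\ge2-\rho-\sum_{j\le n}\alpha_j\mathbf 1\{\alpha_j>\rho\}.
$$

We have $N\alpha_j\le X:=\sum_i\|x_{j,i}\|^2$ and $\mathbb Ee^{zX/2}<\infty$. Thus

$$
\mathbb E\exp\big(\tfrac12Ny\alpha_j\mathbf 1\{\alpha_j>\rho\}\big)\le1+O\big(e^{-(z-y)\rho N/2}\big).
$$

By independence, $\mathbb Ee^{-Ny/(2\bar s_n)}\le2e^{-Ny(1-\rho/2)}$ for large $N$. Apply Lemma 3 and let $\rho\to0$.

**Part 2.** Put $R=(B/(\eta\Lambda))^\beta$, which is a constant multiple of $N^\beta$, and $\omega=\omega[a\mapsto a^\beta]$.

*Lower bound.* Fix $\omega'<\omega$, and take $\bar s_0$ from (7) with $c(a)=a^\beta$. By subadditivity,

$$
R\alpha_j^\beta\le X:=\sum_i\big(\lambda_{\max}\|x_{j,i}\|^2/\Lambda\big)^\beta,
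$$

and $\mathbb Ee^{tX}<\infty$ for $t<1$. Since $\alpha_j>\bar a$ implies $X>R$, inequality (7) gives

$$
\mathbb E(\bar s_n/\bar s_0)^{(1-\rho)\omega'R}\le\big(1+O(e^{-\rho R/2})\big)^n\le2.
$$

Split according to whether $\bar s_n$ exceeds $N^{1-\beta}/\ln^2N$. For each fixed $y>0$,

$$
\mathbb Ee^{-Ny/(2\bar s_n)}\le e^{-yN^\beta\ln^2N/2}+\exp\big(-(1-\rho-o(1))(1-\beta)\omega'R\ln N\big).
$$

Apply Lemma 3, and let $\rho\to0$ and $\omega'\to\omega$.

*Upper bound.* Let $a>2$ attain $\omega$, and take $\rho>0$ with $a-1-2\rho>1+2\rho$. The tail hypothesis gives

$$
\mathbb P\big(a<\varepsilon\|x\|^2\le a+\rho/4\big)=e^{-(1+o(1))a^\beta R}.
$$

Cover the unit sphere by finitely many small caps. One of them carries a fixed fraction of this probability. The other $B-1$ examples contribute $o(1)$ to $A_j$ in probability. Hence there is a unit vector $e$, possibly depending on $N$, with

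$$
\mathbb P\big(\|A_j-aee^\top\|\le\rho\big)\ge e^{-(1+o(1))a^\beta R}.
$$

On this event, $I-A_j$ preserves the cone $\{g:\|g-\langle g,e\rangle e\|\le|\langle g,e\rangle|\}$. Indeed, for $g$ in the cone, the image has $e$-component at least $(a-1-2\rho)|\langle g,e\rangle|$ in absolute value, and orthogonal component at most $(1+2\rho)|\langle g,e\rangle|$ in norm.

After the first $n$ steps, require

$$
r=\left\lceil\frac{(1-\beta)\ln N}{2\ln(a-1-2\rho)}\right\rceil
$$

such batches in a row. The product $Q$ of the corresponding matrices $I-A_j$ satisfies $\|Qe\|^2\ge N^{1-\beta}$. By (14) and (17), $\Sigma_{n+r}\succeq QQ^\top/4$, so $w_{n+r}$ has conditional variance at least $N^{-\beta}/4$ in some direction.

The event $\|w_{n+r}\|^2\ge z/h_d$ forces an exit, and it has conditional probability at least $e^{-O(N^\beta)}$. Therefore, from every initial point,

$$
\mathbb P(\tau\le n+r)\ge\exp\big(-(1+o(1))\,r\,a^\beta R\big).
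$$

Let $\rho\to0$ and use $\ln N\sim\ln(1/\eta)$. ∎
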